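# Global Convergence and Failure of GROUSE for Subspace Learning from Compressed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

GROUSE is a stochastic gradient method on the Grassmannian that learns a $d$-dimensional subspace of $\mathbb R^n$ from a stream of vectors, each seen through $m$ linear measurements. Its global convergence is known for fully observed vectors and has remained open for undersampled ones. This paper answers the question for Gaussian measurements, for two step rules.

The first rule is the usual greedy step multiplied by a gain $\gamma$. We show that it has a sharp threshold at $\gamma=2-4/d$. For the greedy step itself and fixed $m>d$, convergence from a random start takes $\Theta(n\log n)$ iterations if $d\ge5$ and $\Omega(n^{3/2})$ iterations if $d=4$. If $d\le3$, it takes $\exp(\Omega(\sqrt n/m))$ iterations, even when $m$ grows with $n$. This refutes the iteration bound proposed by Zhang and Balzano.

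The second rule is a constant step. For every $d$, every $m\ge 2d+2$ and every initialization, it reaches accuracy $\epsilon$ in $O\big(\frac{nd}{m}(\log n\log 2d+\log\frac1\epsilon)\big)$ iterations.

## I. Introduction

Learning a low-dimensional subspace from streaming data is a basic step in online principal component analysis, matrix completion and signal tracking. Often only a few linear measurements of each vector are available. GROUSE [1] is a standard method for this situation. It fits each observation with the current subspace, then rotates one direction of that subspace towards the residual. The objective is nonconvex, yet the method is normally started at random.

For fully observed data, Zhang and Balzano [3] proved that GROUSE with a greedy step converges from a random start in $O(d^3\log n+d\log\frac1\epsilon)$ iterations. For undersampled data, the known results cover local convergence [2] and the progress of a single step under conditions on the current principal angles [4]. Global convergence is left open in [4]; see also the survey [5]. On the basis of experiments, [4] proposes an iteration count of order

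$$\frac nm\Big(d^2\log n+d\log\frac1\epsilon\Big).\tag{1}$$

The difficulty is that, near a random subspace, the fitted coefficient vector consists mostly of measurement noise. Moreover, the smallest principal cosine is not monotone and can return to zero.

In this paper, we resolve the question in the Gaussian measurement model of [4]. We first show that (1) is false. The greedy rule divides by the squared norm of the noisy coefficient vector, which weakens the useful drift by a factor $1-2/d$. In small rank, the remaining drift does not make up for the overlap lost through random rotations. This gives an exact threshold on the step size, and the greedy step lies on the good side of it precisely when $d\ge5$.

We then remove the division and use the plain product of the residual and the coefficient vector. This method converges from every starting point and in every rank. Its iteration count is linear in $d$ up to logarithms, whereas (1) is quadratic. The proof uses a regularized log-determinant whose second-order term lets measurement noise push the iterate away from singular positions. To our knowledge, these are the first global convergence rates for GROUSE with undersampled data. We also obtain an exact contraction identity for fully observed data.

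In [6], differential equations are derived for GROUSE and related methods as $n\to\infty$, and a step-size threshold caused by additive noise is identified. That limit covers $O(n)$ iterations and needs a nonvanishing initial overlap to be informative. Our threshold occurs without additive noise, and our bounds cover the escape from zero overlap. The equivalence between GROUSE and Oja's method [7], and recent analyses of Oja's method such as [8], concern fully observed vectors.

In [9], a determinant potential is used to prove global convergence of a stochastic power method. That method relies on unbiased matrix samples whose noise does not vanish at the solution, and its rate is polynomial in $1/\epsilon$. The method of [10] converges linearly from column-wise Gaussian measurements, but works on batches after a spectral initialization. The result of [11] treats rank one and chooses the measurements adaptively.

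Two ideas in our analysis have precedents in other models. Escape from an arbitrary start through sampling noise appears in [12], and the competition between drift and a second-order correction appears in [13]. The unregularized determinant as a measure of progress is taken from [3].

## II. System Model and Algorithms

### A. System Model

Let $U_\star\in\mathbb R^{n\times d}$ have orthonormal columns. At iteration $t$, a vector $v_t=U_\star s_t$ is generated. The learner receives a matrix $A_t\in\mathbb R^{m\times n}$ and the measurements $y_t=A_tv_t$. It maintains $U_t\in\mathbb R^{n\times d}$ with orthonormal columns. The overlap and the error are

$$F_t=\|U_\star^TU_t\|_F^2,\qquad S_t=d-F_t .$$

Thus $S_t$ is the sum of the squared sines of the principal angles. The determinant similarity $\det(U_\star^TU_t)^2$ used in [3], [4] lies between $1-S_t$ and $e^{-S_t}$.

One iteration of GROUSE consists of three steps.

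1. Compute $w=\arg\min_a\|y_t-A_tU_ta\|$ and $p=U_tw$.
2. Compute $r=A_t^T(y_t-A_tp)$, which is orthogonal to $U_t$.
3. Choose an angle $\theta$ and set
$$U_{t+1}=U_t+\Big((\cos\theta-1)\frac p{\|p\|}+\sin\theta\frac r{\|r\|}\Big)\frac{w^T}{\|w\|}.$$

If $r=0$, the iterate does not move. Let $h$ be the positive multiple of $w$ with $\tan\theta=\|r\|\|h\|$. Then step 3 reads

$$U_{t+1}=(U_t+rh^T)(I+\|r\|^2hh^T)^{-1/2}.\tag{2}$$

### B. Algorithm 1: Normalized Step

For a gain $\gamma>0$, Algorithm 1 uses

$$\tan\theta=\gamma\,\|r\|/\|p\|,\qquad\text{that is,}\qquad h=\gamma w/\|w\|^2 .$$

The choice $\gamma=1$ is the greedy step of [3], [4].

### C. Algorithm 2: Constant Step

For a step size $\eta>0$, Algorithm 2 uses

$$\tan\theta=\eta\,\|r\|\|p\|,\qquad\text{that is,}\qquad h=\eta w .$$

This is a stochastic gradient step followed by orthonormalization. It is the rule of [1] with $\tan\theta$ in place of $\theta$.

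## III. Convergence Analysis

The following assumptions are in force throughout this section.

**Assumption 1.** We have $n\ge2d+2$. The vectors $s_t$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $U_0$.

**Assumption 2.** We have $d<m\le n$. The entries of all the $A_t$ are i.i.d. $\mathcal N(0,1/n)$ and independent of $U_0$ and the $s_t$.

A *random start* means that the span of $U_0$ is uniform on the Grassmannian.

### A. Convergence of Algorithm 1

The behavior of Algorithm 1 is governed by

$$\gamma_d=2-\frac4d .$$

Above this value, the iterate stays almost orthogonal to the target for a very long time.

**Theorem 1.** *Let $d\ge1$ and $\gamma>\max(0,\gamma_d)$. There are $c,C>0$, depending only on $d$ and $\gamma$, such that from a random start, for all $m$, $n$ and $T\ge1$,*

$$\mathbb P\Big(\max_{t\le T}F_t\ge\frac1m\Big)\le CT\exp\Big(-\frac{c\sqrt n}{m}\Big).$$

*Proof:* See Appendix B-C.

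Below this value, the error decays geometrically from every starting point.

**Theorem 2.** *Fix $m>d\ge3$ and $0<\gamma<\gamma_d$. There are $c,C,n_0>0$, depending only on $d,m,\gamma$, such that for all $n\ge n_0$, all $U_0$ and all $t$,*

$$\mathbb E[S_t]\le Cn\,e^{-ct/n}.$$

*Proof:* See Appendix B-D.

The next result shows that the resulting time $n\log n$ cannot be improved, and that it is not attained at the threshold.

**Theorem 3.** *Fix $m>d\ge3$ and $0<\gamma\le\gamma_d$. There is $C$, depending only on $d,m,\gamma$, such that from a random start*

$$\mathbb P\Big(\max_{t\le T}F_t>\frac12\Big)\le\begin{cases}Cn^{-1}e^{CT/n},&\gamma<\gamma_d,\\ C\big(n^{-1/2}+Tn^{-3/2}\big),&\gamma=\gamma_d.\end{cases}$$

*Proof:* See Appendix B-E.

Setting $\gamma=1$ gives the number of iterations that the greedy step needs to reach $S_t\le1/4$ with probability $1/2$ from a random start.

| Rank | Iterations | Range of $m$ |
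|---|---|---|
| $d\le3$ | $\exp(\Omega(\sqrt n/m))$ | $m=o(\sqrt n)$ |
| $d=4$ | $\Omega(n^{3/2})$ | fixed $m$ |
| $d\ge5$ | $\Theta(n\log n)$ | fixed $m$ |

In particular, for $d\le3$ the bound (1) fails by a superpolynomial factor even with $m=n^{0.49}$ measurements per vector.

### B. Convergence of Algorithm 2

The constant step has no exceptional rank, and its guarantee is uniform in $d$, $m$ and $n$.

**Theorem 4.** *There are absolute constants $\eta_0,C>0$ with the following property. Let $m\ge2d+2$, $0<\eta\le\eta_0/d$ and $\epsilon,\delta\in(0,\frac12)$. For every $U_0$, with probability at least $1-\delta$, Algorithm 2 satisfies $S_t\le\epsilon$ for all*

$$t\ge\frac{Cn}{\eta m}\Big(\log\frac n\eta\,\log2d+\log\frac1{\epsilon\delta}\Big)\log\frac1\delta .$$

*Proof:* See Appendix C.

With $\eta=\eta_0/d$ and constant $\delta$, the iteration count is $O\big(\frac{nd}m(\log n\log2d+\log\frac1\epsilon)\big)$. The total number of scalar measurements therefore exceeds the dimension $d(n-d)$ of the Grassmannian by logarithmic factors only. The theorem applies even when $U_0$ is exactly orthogonal to $U_\star$.

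## IV. Fully Sampled Data

We now take $A_t=I_n$. In this case the greedy step has no exceptional rank, so the failure in Theorem 1 is caused by compression. The reason is that $U_\star^TU_tU_t^TU_\star$ follows a BFGS update along a random direction. The inverse form of that update is a projection, a fact also used for randomized matrix inversion in [14].

**Theorem 5.** *Let Assumption 1 hold, with $A_t=I_n$ and $\gamma=1$. Let $\mathcal T_t$ be the sum of the squared tangents of the principal angles. If $\mathcal T_0<\infty$, then $\mathcal T_t$ is nonincreasing and*

$$\mathbb E[\mathcal T_t\mid U_0]=(1-1/d)^t\,\mathcal T_0 .$$

*From a random start, with probability at least $1-\delta$, we have $S_t\le\epsilon$ for all $t\ge d\log\frac{8nd^3}{\epsilon\delta^3}$.*

*Proof:* See Appendix D.

This replaces the term $d^3\log n$ of [3], and the term $d^2\log n$ in (1), by $d\log n$.

## V. Conclusion

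We have determined when GROUSE converges quickly from a random start under Gaussian compression. The normalized step has a sharp threshold at $2-4/d$, so the greedy rule is slow in ranks one to four. A constant step converges from every start in $\tilde O(nd/m)$ iterations.

Three questions are not covered. We do not track the dependence on $d$ and $m$ in Theorem 2. We give no upper bound at $\gamma=\gamma_d$. Finally, the proofs rely on rotation invariance and do not extend to missing entries.

## Appendix A: Description of One Iteration

We fix the current iterate, drop the index $t$, and mark the next iterate with $+$. One-step expectations are conditional on $U$. Put $k=m-d$ and $\alpha=k/n$.

Rotating the bases of the two subspaces changes neither the law of $s$ nor the subspace produced by the update. We may therefore assume that

$$M:=U_\star^TU=\operatorname{diag}(\mu_i),\qquad u_{\star,i}=\mu_iu_i+\sigma_ie_i .$$

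Here $\mu_i$ and $\sigma_i$ are the principal cosines and sines, and $e_1,\dots,e_d$ are orthonormal and orthogonal to $U$. Then $v=UMs+v_\perp$ with $v_\perp=\sum_i\sigma_is_ie_i$. Let $\beta=\|v_\perp\|$. If $S=0$ nothing moves, so we assume $S>0$. Then $\beta>0$ almost surely.

Write $H=MM^T$, $b=U_\star^Tr$, $R=\|r\|^2$, $q=Mh$ and $\tau=R\|h\|^2$. For $0<\lambda\le1$ define

$$G=(H+\lambda I)^{-1}=\operatorname{diag}(G_i),\qquad\Phi=\sum_i\log\frac{1+\lambda}{\mu_i^2+\lambda}\ \ge0.$$

**Lemma A.1.** *Given $s$, the pair $(w,r)$ is distributed as*

$$w=Ms+\beta\frac g\chi,\qquad r=\frac{Qv_\perp+\beta\sqrt Q\,z}{n}.$$

*Here $g\sim\mathcal N(0,I_d)$, the variables $\chi^2$ and $Q$ are chi-square with $k+1$ and $k$ degrees of freedom, and $z$ is standard Gaussian on the orthogonal complement of $U$ and $v_\perp$. These four variables are independent. With $z_i=\langle e_i,z\rangle$, it follows that*

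$$b_i=\frac{\sigma_i(Q\sigma_is_i+\beta\sqrt Qz_i)}n,\qquad\mathbb E[R\mid s]=\alpha\beta^2\Big(1+\frac{k+1-d}n\Big).\tag{3}$$

**Lemma A.2.** *For every $h$,*

$$H^+-H=\frac{qb^T+bq^T+\|h\|^2bb^T-Rqq^T}{1+\tau},\tag{4}$$

$$\Phi-\Phi^+=\log\big((1+\xi)^2+\omega\big)-\log(1+\tau),\tag{5}$$

*where $\xi=q^TGb$ and $\omega=\lambda(h^TGh)(b^TGb+R)$.*

### A. Proof of Lemma A.1

The matrix $Z=\sqrt nAU$ and the vector $a=\sqrt nAv_\perp/\beta$ are independent and standard Gaussian. We have

$$w=Ms+\beta Z^\dagger a,\qquad y-Ap=\beta a_\perp/\sqrt n,\qquad a_\perp=(I-ZZ^\dagger)a.$$

The variable $Q=\|a_\perp\|^2$ is chi-square with $k$ degrees of freedom and is independent of $(Z,Z^\dagger a)$.

The law of $Z^\dagger a$ is rotation invariant. Its first coordinate is distributed as $g_1/\chi$, because $1/[(Z^TZ)^{-1}]_{11}$ is chi-square with $k+1$ degrees of freedom. A rotation-invariant law is determined by one marginal, so $Z^\dagger a$ is distributed as $g/\chi$.

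Finally, $r=\beta A^Ta_\perp/\sqrt n$ has no component along $U$ and has component $\beta Q/n$ along $v_\perp$. On the remaining directions, $A$ is independent of $(Z,a)$, which produces the term $\beta\sqrt Qz/n$. ∎

### B. Proof of Lemma A.2

By (2), $M^+=(M+bh^T)(I+Rhh^T)^{-1/2}$. Expanding $M^+M^{+T}$ with $(I+Rhh^T)^{-1}=I-Rhh^T/(1+\tau)$ gives (4). Next,

$$\begin{aligned}(1+\tau)\det(H^++\lambda I)&\overset{(a)}=\det\big(G^{-1}+Mbh^T+hb^TM+(\|b\|^2+\lambda R)hh^T\big)\\&\overset{(b)}=\det(G^{-1})\Big[(1+\xi)^2+h^TGh\,\big(\|b\|^2+\lambda R-b^TMGMb\big)\Big].\end{aligned}$$

Step (a) uses $\det(H^++\lambda I)=\det(M^{+T}M^++\lambda I)$. Step (b) is the determinant formula for a rank-two update. Since $I-MGM=\lambda G$, we obtain (5). ∎

## Appendix B: Convergence of Algorithm 1

The update (2) depends only on $rh^T$. In this appendix we therefore replace $w$ by $w/\beta$ and $r$ by $\gamma r/\beta$, keep the same letters, and set $h=w/\|w\|^2$. Then

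$$w=x+\frac g\chi,\qquad x=\frac{Ms}\beta,\qquad R=\frac{\gamma^2Q(Q+\|z\|^2)}{n^2},\qquad\sin^2\theta=\frac R{\|w\|^2+R}.$$

The variable $R$ is independent of $(s,g,\chi)$. We also set

$$B=\frac{\beta^2}{\|s\|^2}=\frac1{1+\|x\|^2},\qquad Y=R\chi^2,\qquad Y_0=\alpha(k+1).$$

Note that $B\le\min(1,S)$ and $\mathbb EB=S/d$. Constants depend only on $d,\gamma$ in Subsection C. Elsewhere in this appendix they may also depend on $m$.

The proofs rest on two lemmas. The first explains where $\gamma_d$ comes from.

**Lemma B.1.** *(i) For fixed $s$, $\chi$ and $R>0$, we have $\mathbb E_g\big[w/(\|w\|^2+R)\big]=\Gamma'x$ with $0\le\Gamma'\le\chi^2/d$.*

*(ii) Let $d\ge3$. There are bounded, continuous, nonnegative functions $\Gamma,V,V_0,V_1$ of $\|x\|$ such that*

$$\mathbb E[h\mid s]=\Gamma x,\qquad\mathbb E[hh^T\mid s]=V_0I+V_1xx^T,\qquad\mathbb E[\|h\|^2\mid s]=V.$$

*The function $V_0$ is positive and decreasing, and*

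$$2\Gamma\ge\gamma_dV\ge\gamma_d\,dV_0 .\tag{6}$$

*(iii) Let $d\ge3$. Then $V\ge cB$, and $\mathbb E[\|h\|^j\mid s]\le CB$ for $j\in\{2,\frac52\}$.*

For the second lemma, let $\hat w=w/\|w\|$ and $\hat b=b/\sqrt R$. Taking the trace in (4) gives $F^+-F=\Delta_1+\Delta_2-\Delta_3$, where

$$\Delta_1=\frac{2w^TMb}{\|w\|^2+R},\qquad\Delta_2=\|\hat b\|^2\sin^2\theta,\qquad\Delta_3=\|M\hat w\|^2\sin^2\theta .$$

**Lemma B.2.** *Let $F\le\frac12$ and let $\psi\ge0$ be measurable. Then*

$$\mathbb E\Delta_1\le\frac{2\gamma Y_0F}{d^2(1-F)},\qquad\mathbb E\big[\|M\hat w\|^2\psi(\sin^2\theta)\big]\ge\frac Fd\,\mathbb E\Big[e^{-\chi^2F}\psi\Big(\frac Y{\|g\|^2+Y}\Big)\Big].$$

### A. Proof of Lemma B.1

Fix $s$ and $\chi$. For $u\ge0$ put $\ell=(1+2u/\chi^2)^{-1}$ and $E(\ell)=e^{-\chi^2\|x\|^2(1-\ell)/2}$. Completing the square gives $\mathbb E_ge^{-u\|w\|^2}=\ell^{d/2}E(\ell)$. The law of $w$ tilted by $e^{-u\|w\|^2}$ is $\mathcal N(\ell x,\ell\chi^{-2}I)$.

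We apply $a^{-1}=\int_0^\infty e^{-ua}du$ and $a^{-2}=\int_0^\infty ue^{-ua}du$, and change variables with $|du|=\chi^2d\ell/(2\ell^2)$. This gives

$$\Gamma'=\frac{\chi^2}2\int_0^1e^{-uR}\ell^{d/2-1}E(\ell)\,d\ell\le\frac{\chi^2}d,$$

which is (i). For $d\ge3$ the same computation gives

$$\Gamma=\mathbb E_\chi\frac{\chi^2}2\int_0^1\ell^{d/2-1}E\,d\ell,\qquad V=\mathbb E_\chi\frac{\chi^2}2\int_0^1\ell^{d/2-2}E\,d\ell,$$

$$V_0=\mathbb E_\chi\frac{\chi^2}4\int_0^1(1-\ell)\ell^{d/2-2}E\,d\ell,\qquad V_1=\mathbb E_\chi\frac{\chi^4}4\int_0^1(1-\ell)\ell^{d/2-1}E\,d\ell .$$

Hence $\Gamma=V-2V_0$. Taking the trace of $\mathbb E[hh^T\mid s]$ gives $V\ge dV_0$. These two facts prove (6). The other claims in (ii) can be read from the formulas.

For (iii), we have $V\ge\mathbb P(\|g/\chi\|\le1)(1+\|x\|)^{-2}\ge cB$. The density of $g/\chi$ at $a$ is proportional to $(1+\|a\|^2)^{-(m+1)/2}$. It is bounded and $j<d$, which settles the upper bound when $\|x\|\le1$.

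Let $\|x\|>1$. The event $\|w\|\ge\|x\|/2$ contributes at most $C\|x\|^{-j}$. On its complement the density of $w$ is at most $C\|x\|^{-m-1}$, so the contribution is at most $C\|x\|^{-m-1+d-j}$. Both contributions are at most $CB$. ∎

### B. Proof of Lemma B.2

Condition on $(s,\chi,Q,\|z\|)$. Then $R$ is fixed, $b$ is independent of $g$, and $b_i$ has mean $\gamma Q\sigma_i^2s_i/(n\beta)$. Therefore

$$\mathbb E\Delta_1\overset{(a)}\le\frac{2\gamma Y_0}d\,\mathbb E\frac{\sum_i\mu_i^2\sigma_i^2s_i^2}{\beta^2}\overset{(b)}\le\frac{2\gamma Y_0}{d}\cdot\frac F{d(1-F)}.$$

Step (a) uses Lemma B.1(i), and step (b) uses $\beta^2\ge(1-F)\|s\|^2$.

For the second bound, let $\varphi\ge0$ be an even function. The Gaussian shift formula gives

$$\mathbb E_g\varphi(x+g/\chi)=e^{-\chi^2\|x\|^2/2}\,\mathbb E_g\big[\varphi(g/\chi)\cosh(\chi x^Tg)\big]\ge e^{-\chi^2F}\,\mathbb E_g\varphi(g/\chi),$$

since $\|x\|^2\le F/(1-F)\le2F$. Apply this to $\varphi(w)=\|M\hat w\|^2\psi(\sin^2\theta)$. The direction $\hat g$ of $g$ is independent of $\|g\|$, and $\mathbb E\|M\hat g\|^2=F/d$. ∎

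### C. Proof of Theorem 1

We use an exponential drift argument in the style of [15]. Let $c_1<1/(d+1)$ be a small constant. If $k>c_1\sqrt n$, the theorem holds trivially with a large $C$. So assume $k\le c_1\sqrt n$, and consider an iterate with $F\le c_1/k$. Then $Y_0\le2c_1^2$ and $n\ge c_1^{-2}$.

*Step 1: Negative drift.* We have $\mathbb E\|g\|^{-2}=1/(d-2)$ for $d\ge3$, and this expectation is infinite for $d\le2$. Since $\gamma>\gamma_d$, we can choose $a$ with

$$2\gamma/d<a<\gamma^2\,\mathbb E\|g\|^{-2}.$$

The variable $X=Y/Y_0$ is independent of $g$. It satisfies $\mathbb EX\ge\gamma^2(1-d/n)$ and $\mathbb EX^2\le C$. For $L\ge1$,

$$\frac1{Y_0}\mathbb E\Big[e^{-\chi^2F}\min\Big(\frac Y{\|g\|^2+Y},LY_0\Big)\Big]\ge\mathbb E\big[X\mathbf 1_{X\le\sqrt L}\big]\;\mathbb E\frac{\mathbf 1_{\|g\|^2\ge L^{-1/2}}}{\|g\|^2+Y_0\sqrt L}-L(k+1)F .$$

The first factor on the right is at least $\gamma^2(1-d/n)-C/\sqrt L$. Choosing $L$ large and then $c_1$ small makes the right side at least $a$.

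Put $N=\|M\hat w\|^2\min(\sin^2\theta,LY_0)$, so that $N\le\Delta_3$. After decreasing $c_1$ if needed, Lemma B.2 gives

$$\mathbb E[\Delta_1-N]\le-cY_0F.\tag{7}$$

*Step 2: Size of the upward jumps.* Let $z'$ be the projection of $z$ on the span of the $e_i$. Then $\|\hat b\|^2\le(Q+\|z'\|^2)/(Q+\|z\|^2)$, which is a $\mathrm{Beta}(\frac{m-1}2,\frac{n-2d}2)$ variable.

The moments of a $\mathrm{Beta}(\frac i2,\frac j2)$ variable are at most those of a chi-square variable with $i$ degrees of freedom divided by $i+j$. Here $i\le dk$ and $i+j\ge n/2$. Hence $\Xi=\|\hat b\|^2/\alpha$ satisfies $\mathbb Ee^{c\Xi}\le C$. We also have

$$|\Delta_1|\le2\sqrt{F\alpha\Xi}\,\sin\theta,\qquad\Delta_2=\alpha\Xi\sin^2\theta,\qquad N\le LFY_0 .$$

Given $(s,\chi,Q,z)$, the density of $w_1$ is at most $\chi/\sqrt{2\pi}$, and $\sin^2\theta\le R/(w_1^2+R)$. So the conditional mean of $\sin^2\theta$ is at most $\sqrt{\pi Y/2}$. By the Cauchy–Schwarz inequality, for every $\varphi\ge0$,

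$$\mathbb E[\varphi(\Xi)\sin^2\theta]\le C\sqrt{Y_0}\,\big(\mathbb E\varphi(\Xi)^2\big)^{1/2}.\tag{8}$$

*Step 3: Exponential moment.* Let $\Lambda=c_2\sqrt n$ with $c_2$ small. Then

$$\Lambda\alpha\le c_2\sqrt{Y_0},\qquad\Lambda FY_0\le2c_2,\qquad\Lambda(|\Delta_1|+\Delta_2)\le c_2(1+2\Xi).\tag{9}$$

It follows that

$$\begin{aligned}\mathbb Ee^{\Lambda(F^+-F)}&\overset{(a)}\le1+\Lambda\,\mathbb E[\Delta_1+\Delta_2-N]+2\Lambda^2\,\mathbb E\big[(\Delta_1^2+\Delta_2^2+N^2)e^{c_2(1+2\Xi)}\big]\\&\overset{(b)}\le1-c\Lambda FY_0+C\Lambda\alpha\sqrt{Y_0}+C\Lambda^2\big((F\alpha+\alpha^2)\sqrt{Y_0}+F^2Y_0^2\big)\\&\overset{(c)}\le1+Y_0\big(C-(c-Cc_2)\Lambda F\big).\end{aligned}$$

Step (a) uses $N\le\Delta_3$ and $e^u\le1+u+\frac12u^2e^{\max(u,0)}$. Step (b) uses (7) and (8). Step (c) uses (9).

Fix $c_2$ so that $c-Cc_2>0$. For any $c'>0$, the function $e^u(C-c'u)$ is bounded above. Hence $\mathbb Ee^{\Lambda F^+}\le e^{\Lambda F}+C$ whenever $F\le c_1/k$.

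From a random start, $F_0$ is a sum of $d$ variables with law $\mathrm{Beta}(\frac d2,\frac{n-d}2)$. Convexity and the moment comparison in Step 2 give $\mathbb Ee^{\Lambda F_0}\le C$. Stop the process when $F$ first exceeds $c_1/k$ and apply Markov's inequality:

$$\mathbb P\big(\max_{t\le T}F_t>c_1/k\big)\le C(1+T)e^{-c_1c_2\sqrt n/k}.$$

Since $k\le m\le(d+1)k$, the theorem follows. ∎

### D. Proof of Theorem 2

Take $\lambda=K/n$, where $K\ge1$ is a constant chosen below, and let $n$ be large. Put $f=\operatorname{tr}G$ and

$$\Psi=\sum_i\sigma_i^2G_i=(1+\lambda)f-d .$$

Then $\Phi\le\Psi$, $S\le2\Psi$ and $fS\le3d\Psi$. We show that a combination of $\Phi$ and $\Psi$ contracts.

*Step 1: Growth rates of the cosines.* Define

$$\kappa_i=\mathbb E\big[2\Gamma\sigma_i^2s_i^2/\beta^2-\gamma h_i^2\big].$$

This is a function of $(\mu_1,\dots,\mu_d)$ that does not depend on $n$. Given $s$, the vector $h$ is independent of $(b,R)$. So (3) and Lemma B.1 give

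$$\mathbb E[2b_iq_i-Rq_i^2]=\mu_i^2\big(\gamma\alpha\kappa_i+O(S/n^2)\big),\qquad|\kappa_i|\le CS,\tag{10}$$

$$\sum_i\kappa_i=\mathbb E[2\Gamma-\gamma V]\ge(\gamma_d-\gamma)\,\mathbb EV\ge cS.\tag{11}$$

Suppose that $\mu_i=0$, and write $\hat s=s/\|s\|$. Then $x_i=0$, so $\mathbb E[h_i^2\mid s]=V_0$. Moreover, $B=\hat s_i^2+(1-\hat s_i^2)B'$, where $B'\in[0,1]$ is independent of $\hat s_i^2$. Hence

$$\kappa_i\overset{(a)}\ge\mathbb E\big[(\gamma_dd\,\hat s_i^2-\gamma)V_0\big]\overset{(b)}\ge(\gamma_d-\gamma)\,\mathbb EV_0>0 .$$

Step (a) uses (6) and $\beta\le\|s\|$. Step (b) is Chebyshev's association inequality, which applies because $V_0$ is nondecreasing in $\hat s_i^2$ given $B'$.

By dominated convergence, $\kappa_i$ is continuous on the compact set $\{\mu\in[0,1]^d:\mu_i\le\frac12\}$. So there is $\mu_0>0$ such that

$$\kappa_i\ge c\quad\text{for all }i\in\mathcal I:=\{i:\mu_i\le\mu_0\}.\tag{12}$$

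*Step 2: Expansion.* Put $\zeta=\|b\|\|h\|/\sqrt\lambda$ and $\vartheta^2=\zeta^2+\tau$. Given $s$, the variables $n\|b\|$ and $nR$ have bounded moments of every order. Lemma B.1(iii) therefore gives

$$\mathbb E\zeta^2\le\frac{CS}{Kn},\qquad\mathbb E\vartheta^{5/2}\le CSn^{-5/4},\tag{13}$$

with $C$ independent of $K$. By (4), $X:=G^{1/2}(H^+-H)G^{1/2}$ equals $(X_1+X_2)/(1+\tau)$, where

$$X_1=G^{1/2}(qb^T+bq^T)G^{1/2},\qquad X_2=G^{1/2}(\|h\|^2bb^T-Rqq^T)G^{1/2}.$$

We have $\|X_1\|\le2\zeta$ and $\|X_2\|\le\vartheta^2$. Also $f^+=\operatorname{tr}(G(I+X)^{-1})$ and $\Phi^+-\Phi=-\log\det(I+X)$. We claim that

$$f^+-f\le\operatorname{tr}\big(G(X_1^2-X_1-X_2)\big)+Cf\vartheta^{5/2},\tag{14}$$

$$\Phi^+-\Phi\le\operatorname{tr}\big(\tfrac12X_1^2-X_1-X_2\big)+C\vartheta^{5/2}.\tag{15}$$

For $\vartheta\le\frac1{10}$, these are Taylor expansions with remainder of order $\vartheta^3$.

For larger $\vartheta$, use $M=M^+(I+Rhh^T)^{1/2}-bh^T$. It gives $H\preceq2(1+\tau)H^++2\zeta^2\lambda I$, and hence $(I+X)^{-1}\preceq2(1+\vartheta^2)I$. The left sides of (14) and (15), and the absolute values of the trace terms, are then at most $Cf\vartheta^2$ and $C\vartheta^2$ respectively. This proves the claim.

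*Step 3: Drift of $\Psi$.* Let $\Omega=\sum_i\mu_i^2G_i^2\le f$. Since $\|Gq\|^2\le\Omega\|h\|^2$ and $\|G\|\le1/\lambda$,

$$\begin{aligned}\operatorname{tr}(GX_1^2)&=(q^TGq)(b^TG^2b)+2(q^TGb)(q^TG^2b)+(b^TGb)(q^TG^2q)\\&\le(q^TGq)(b^TG^2b)+3\zeta^2\Omega .\end{aligned}$$

We have $\|h\|^2-q^TGq=\lambda h^TGh$. So the trace in (14) is at most

$$-\sum_iG_i^2(2b_iq_i-Rq_i^2)-\lambda\sum_iG_i^3h_i^2b_i^2+3\zeta^2\Omega .$$

Suppose that $\mu_i^2\le\lambda$. Then $\lambda G_i^3\ge G_i/(4\lambda)$. Restricting to the event $\hat s_i^2\ge\frac12$, on which $B\ge\frac14$, we also get

$$\mathbb E[h_i^2b_i^2]\ge\mathbb E\big[V_0\gamma^2\alpha^2\sigma_i^4s_i^2/\beta^2\big]\ge c/n^2 .$$

Combining these bounds with (10) and (13) gives

$$\mathbb Ef^+-f\le-\gamma\alpha\sum_i\mu_i^2G_i^2\kappa_i+\frac{CS\Omega}{Kn}-\frac c{Kn}\sum_{i:\,\mu_i^2\le\lambda}G_i+Cn^{-5/4}\Psi .$$

Indices outside $\mathcal I$ have $G_i\le\mu_0^{-2}$, so they contribute at most $CS/n$. By (12), we can fix $K$ so large that the indices in $\mathcal I$ contribute at most $-\frac cn\sum_{i\in\mathcal I}\mu_i^2G_i^2$ to the first two terms.

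Now $\mu_i^2G_i^2\ge G_i/2$ when $\mu_i^2>\lambda$, and $\Psi\le\sum_{i\in\mathcal I}G_i+CS$. For large $n$ we conclude that

$$\mathbb E\Psi^+-\Psi\le-\frac cn\Psi+\frac CnS .\tag{16}$$

*Step 4: Drift of $\Phi$.* We have

$$\operatorname{tr}X_1^2\le4f\|h\|^2\|b\|^2,\qquad\operatorname{tr}(X_1+X_2)\ge\sum_iG_i(2b_iq_i-Rq_i^2).$$

By (10) and (11),

$$\sum_i\mu_i^2G_i\kappa_i=\sum_i\kappa_i-\lambda\sum_iG_i\kappa_i\ge cS-C\lambda fS .$$

Thus (15) gives

$$\mathbb E\Phi^+-\Phi\le-\frac cnS+Cn^{-5/4}\Psi .\tag{17}$$

Let $W=\Phi+c_3\Psi$, with $c_3>0$ small enough that the $S$ term of (17) absorbs $c_3$ times that of (16). Since $c_3\Psi\le W\le(1+c_3)\Psi$, we get $\mathbb EW^+\le(1-c/n)W$ for large $n$. The theorem follows from $S\le2W/c_3$ and $W\le(1+c_3)d/\lambda\le Cn$. ∎

### E. Proof of Theorem 3

For $d\ge3$, the density of $\|g\|$ at $a$ is at most $Ca^2$. Hence

$$\mathbb E_g\Big[\frac Y{\|g\|^2}-\frac Y{\|g\|^2+Y}\Big]\le C\int_0^\infty\frac{Y^2\,da}{a^2+Y}\le CY^{3/2}.$$

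We also have $\mathbb EY=\gamma^2Y_0(1+O(1/n))$ and $\mathbb E\Delta_2\le\mathbb E[\|b\|^2\|h\|^2]\le C/n^2$. Apply Lemma B.2 with $\psi(u)=u$ and $e^{-\chi^2F}\ge1-\chi^2F$. For $F\le\frac12$ this gives

$$\mathbb EF^+-F\le\frac{\gamma Y_0(\gamma_d-\gamma)}{d(d-2)}F+\frac Cn\Big(F^2+\frac F{\sqrt n}+\frac1n\Big).$$

If $\gamma<\gamma_d$, then $(1+C/n)^{-t}(F_t+1/n)$ is a supermartingale until $F_t$ exceeds $\frac12$. If $\gamma=\gamma_d$, then $F_t-Ct/n^2$ is a supermartingale until $F_t$ exceeds $n^{-1/2}$. Both claims follow from $\mathbb EF_0=d^2/n$, optional stopping and Markov's inequality. ∎

## Appendix C: Convergence of Algorithm 2

We return to the unscaled variables of Appendix A, with $h=\eta w$. All constants are absolute. The assumption $m\ge2d+2$ gives $k\ge d+2$ and $k\ge m/2$. Theorem 4 follows from two lemmas.

**Lemma C.1.** *Let $X$ be a polynomial of degree at most two in Gaussian variables, with mean zero and variance $\mathsf v$. Then $\mathbb E\log|1+X|\ge-C\min(\mathsf v,1)$.*

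**Lemma C.2.** *There are absolute constants $K\ge1$ and $\eta_0,c>0$ such that, for $\eta\le\eta_0/d$ and $\lambda=K\eta/n$, every iterate satisfies*

$$\mathbb E[\Phi-\Phi^+]\ge c\,\eta\alpha S .$$

### A. Proof of Lemma C.1

We use two facts about any Gaussian polynomial $Z$ of degree at most two.

- The Carbery–Wright inequality [16] states that $\mathbb P(|Z|\le u\|Z\|_2)\le C\sqrt u$ if $Z\not\equiv0$.
- Hypercontractivity [17] gives $\mathbb EZ^4\le81(\mathbb EZ^2)^2$.

Let $\ell=\max(0,-\log|1+X|)$. Since $\|1+X\|_2\ge1$, the first fact gives $\mathbb E\ell^2\le C$. In particular, $\mathbb E\log|1+X|\ge-C$. Next,

$$\log|1+X|\ge X-X^2-\ell\,\mathbf 1_{X<-1/2}.$$

The second fact gives $\mathbb P(X<-\frac12)\le C\mathsf v^2$. By the Cauchy–Schwarz inequality, the right side has mean at least $-C\mathsf v$. ∎

### B. Proof of Lemma C.2

We will take $\eta_0\le1/K$, so that $\lambda\le\frac12$. Define

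$$\rho_i=\lambda G_i,\qquad P=\sum_i(1-\rho_i)\sigma_i^2,\qquad J=\sum_i\rho_i\sigma_i^4,\qquad\nu=\eta\alpha S,\qquad u=\min\Big(1,\frac{\nu J}K\Big).$$

The quantity $P$ is the part of the error on which the mean gradient acts. The quantity $J$ counts the nearly orthogonal directions. We have $1-\rho_i=\mu_i^2G_i$ and $\nu\le\eta_0$. Since $\rho_i\mu_i^2\le\lambda$,

$$\sum_i\rho_i\sigma_i^2\le J+\lambda S,\qquad S\le2(P+J).\tag{18}$$

Almost surely $\xi\ne-1$, so (5) can be written as

$$\Phi-\Phi^+=2\log|1+\xi|+\log\Big(1+\frac\omega{(1+\xi)^2}\Big)-\log(1+\tau).$$

We bound the three terms separately, using

$$\mathbb E\beta^4\le3S^2,\qquad\mathbb E[\beta^2s_i^2]\le3S,\qquad\mathbb EQ^2\le2k^2,\qquad\mathbb E\chi^{-2}=\frac1{k-1}.$$

The constants in Steps 1–3 do not depend on $K$.

*Step 1: Normalization.* By Lemma A.1,

$$\mathbb E\log(1+\tau)\le\mathbb E\tau\le2\eta^2\alpha\,\mathbb E\Big[\beta^2\Big(\|s\|^2+\frac{\beta^2d}{k-1}\Big)\Big]\le12\eta_0\nu .$$

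*Step 2: The term $\log|1+\xi|$.* We have $\xi=\eta\sum_i\mu_iG_i(\mu_is_i+\beta g_i/\chi)b_i$. Given $(s,Q,\chi)$, this is a polynomial of degree at most two in $(g,z)$, with mean

$$\xi_0=\frac{\eta Q}n\sum_i(1-\rho_i)\sigma_i^2s_i^2\ge0 .$$

Thus $\mathbb E\xi_0=\eta\alpha P$ and $\mathbb E\xi_0^2\le6\eta_0\nu$.

The conditional covariance of $(z_1,\dots,z_d)$ is at most $I$, and $\mu_i^2G_i^2=\rho_i(1-\rho_i)/\lambda$. So the conditional variance $\mathsf v$ of $\xi$ satisfies

$$\mathsf v\le\frac{\eta^2\beta^4Q}{n^2}+\frac{\eta^2\beta^2}{\lambda\chi^2}\sum_i\rho_i(1-\rho_i)\sigma_i^2\,\frac{Q^2s_i^2+\beta^2Q}{n^2}.$$

Therefore

$$\mathbb E\mathsf v\overset{(a)}\le C\eta_0\nu+\frac{C\nu}K\sum_i\rho_i(1-\rho_i)\sigma_i^2\overset{(b)}\le C\eta_0\nu+\frac{C\nu}K\min(P,J).\tag{19}$$

Step (a) uses $S\le d\le k$ and $\lambda=K\eta/n$. Step (b) uses (18) and $\lambda S/K\le\eta_0$.

Apply Lemma C.1 conditionally to $(\xi-\xi_0)/(1+\xi_0)$. Together with $\log(1+\xi_0)\ge\xi_0-\xi_0^2/2$, it gives

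$$\mathbb E\log|1+\xi|\ge\eta\alpha P-C\eta_0\nu-C\min\Big(u,\frac{\nu P}K\Big).$$

*Step 3: The gain from measurement noise.* We have

$$\omega\ge\frac1\lambda\Big(\sum_i\rho_ih_i^2\Big)\Big(\sum_i\rho_ib_i^2\Big).$$

A sum $Z$ of squares of Gaussian variables, centered or not, satisfies $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $\frac1{12}$.

Given $(s,Q,\chi)$, the two sums above are independent and of this type. Their conditional means are at least

$$\frac{\eta^2\beta^2J}{\chi^2}\qquad\text{and}\qquad\frac{Q^2}{n^2}\sum_i\rho_i\sigma_i^4s_i^2 .$$

The events $\{\beta^2\ge S/2\}$ and $\{\sum_i\rho_i\sigma_i^4s_i^2\ge J/2\}$ are increasing in the independent variables $s_i^2$. By Harris's inequality, they hold together with probability at least $\frac1{144}$. Independently of them, $Q\ge k/2$ and $\chi^2\le2(k+1)$ hold with probability at least $\frac1{24}$.

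Hence there is an absolute $p_0>0$ such that, with probability at least $2p_0$,

$$\omega\ge\frac{c\,\eta^2\alpha^2SJ^2}{k\lambda}=\frac{c\nu J^2}K .$$

By Step 2, $\mathbb E(1+\xi)^2\le C(1+\nu J/K)$. So, with a larger $C$, the bound $(1+\xi)^2\le C(1+\nu J/K)$ fails with probability at most $p_0$. With probability at least $p_0$ we therefore have $\omega/(1+\xi)^2\ge c_1Ju$. Since $u\le1$, concavity gives

$$\mathbb E\log\Big(1+\frac\omega{(1+\xi)^2}\Big)\ge p_0\,u\log(1+c_1J).$$

*Step 4: Choice of constants.* Steps 1–3 give, for an absolute $C_1\ge1$,

$$\mathbb E[\Phi-\Phi^+]\ge D-C_1\eta_0\nu,\qquad D:=2\eta\alpha P-C_1\min\Big(u,\frac{\nu P}K\Big)+p_0u\log(1+c_1J).$$

Choose $J_0\ge1$ with $p_0\log(1+c_1J_0)\ge C_1+1$, and set $K=4C_1J_0$.

If $J\ge J_0$, then $D\ge u\ge\nu/K$.

If $J<J_0$, then (18) gives $S\min(P,J)\le4J_0P$. The negative term of $D$ is then at most $\eta\alpha P$ in absolute value, so

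$$D\ge\eta\alpha P+p_0u\log(1+c_1J).$$

When $P\ge S/4$, this is at least $\nu/4$. When $P<S/4$, some index has $\rho_i>\frac34$, and hence $\mu_i^2<\lambda/3\le\frac16$. It follows that $J\ge\frac34(\frac56)^2>\frac12$ and

$$D\ge\frac{p_0\nu}{2K}\log\Big(1+\frac{c_1}2\Big).$$

In every case $D\ge c\nu$. Taking $\eta_0$ small enough completes the proof. ∎

### C. Proof of Theorem 4

Let $L=\log(1+1/\lambda)\ge1$. We have $\Phi=-\sum_i\log\big(1-\sigma_i^2/(1+\lambda)\big)$, which gives

$$S/2\le\Phi\le LS,\qquad e^{-\Phi}\ge1-S .$$

Thus $S\ge\psi(\Phi)$ for the increasing function $\psi(a)=\max(a/L,\,1-e^{-a})$. Put $\epsilon'=\epsilon\delta/4$ and

$$\Theta(a)=\int_0^a\frac{da'}{\psi(\max(a',\epsilon'))}.$$

The function $\Theta$ is concave and nonnegative. By Lemma C.2, whenever $\Phi>\epsilon'$,

$$\mathbb E\,\Theta(\Phi^+)\le\Theta(\Phi)-c\eta\alpha .$$

By optional stopping, the expected time to reach $\{\Phi\le\epsilon'\}$ from any iterate is at most

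$$T_0=\frac{\Theta(dL)}{c\eta\alpha}\le\frac{2+2\log(1/\epsilon')+2L+L\log d}{c\eta\alpha}.$$

By Markov's inequality and the Markov property, this set is reached within $\lceil2T_0\rceil\lceil\log_2(2/\delta)\rceil$ iterations with probability at least $1-\delta/2$.

Lemma C.2 also shows that $\Phi_t$ is a nonnegative supermartingale. After reaching $\epsilon'$, it therefore exceeds $\epsilon/2$ with probability at most $\delta/2$. The theorem follows from $S\le2\Phi$, $\alpha\ge m/(2n)$ and $L\le2\log(n/\eta)$. ∎

## Appendix D: Convergence for Fully Sampled Data

With $A=I_n$ and $\gamma=1$, we have $p+r=v$. The update replaces the direction of $p$ by that of $v$. Since $U_\star^Tp=Hs$ and $\|p\|^2=s^THs$,

$$H^+=H-\frac{Hss^TH}{s^THs}+\hat s\hat s^T,\qquad\hat s=\frac s{\|s\|}.$$

Let $\Pi=I-\hat s\hat s^T$. Direct multiplication shows that $(H^+)^{-1}=\Pi H^{-1}\Pi+\hat s\hat s^T$, that is,

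$$(H^+)^{-1}-I=\Pi(H^{-1}-I)\Pi .$$

The matrix $H^{-1}-I$ is positive semidefinite and has trace $\mathcal T$. Also $\mathbb E\Pi=(1-1/d)I$. This proves the monotonicity and the identity in Theorem 5.

A random start is the span of a standard Gaussian $n\times d$ matrix. Let $Z_1\in\mathbb R^{d\times d}$ and $Z_2$ be its blocks along $U_\star$ and orthogonal to it. Then $\mathcal T_0=\|Z_2Z_1^{-1}\|_F^2$, so $\mathbb E[\mathcal T_0\mid Z_1]\le n\|Z_1^{-1}\|_F^2$.

The norm of each row of $Z_1^{-1}$ is the reciprocal of the distance from one column of $Z_1$ to the span of the others. That distance is distributed as $|\mathcal N(0,1)|$. By a union bound, $\|Z_1^{-1}\|_F^2\le4d^3/\delta^2$ with probability at least $1-\delta/2$. Therefore

$$\mathbb P(\mathcal T_t>\epsilon)\le\frac\delta2+\frac{4nd^3e^{-t/d}}{\delta^2\epsilon}.$$

Since $S_t\le\mathcal T_t$ and $\mathcal T_t$ is nonincreasing, Theorem 5 follows. ∎

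## References

[1] L. Balzano, R. Nowak, and B. Recht, "Online identification and tracking of subspaces from highly incomplete information," in *Proc. Allerton Conf.*, 2010.

[2] L. Balzano and S. J. Wright, "Local convergence of an algorithm for subspace identification from partial data," *Found. Comput. Math.*, vol. 15, 2015.

[3] D. Zhang and L. Balzano, "Global convergence of a Grassmannian gradient descent algorithm for subspace estimation," in *Proc. AISTATS*, 2016.

[4] D. Zhang and L. Balzano, "Convergence of a Grassmannian gradient descent algorithm for subspace estimation from undersampled data," arXiv:1610.00199.

[5] L. Balzano, Y. Chi, and Y. M. Lu, "Streaming PCA and subspace tracking: The missing data case," *Proc. IEEE*, vol. 106, 2018.

[6] C. Wang, Y. C. Eldar, and Y. M. Lu, "Subspace estimation from incomplete observations: A high-dimensional analysis," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018.

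[7] L. Balzano, "On the equivalence of Oja's algorithm and GROUSE," in *Proc. AISTATS*, 2022.

[8] H. Xu and H. Li, "Inference and uncertainty quantification for streaming $r$-PCA," arXiv:2608.18374, 2026.

[9] C. De Sa, K. Olukotun, and C. Ré, "Global convergence of stochastic gradient descent for some non-convex matrix problems," in *Proc. ICML*, 2015.

[10] S. Nayer and N. Vaswani, "Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[11] A. Saad-Falcon, B. Ancelin, and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," arXiv preprint, 2025.

[12] Y. S. Tan and R. Vershynin, "Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval," *J. Mach. Learn. Res.*, vol. 24, 2023.

[13] G. Ben Arous, R. Gheissari, and A. Jagannath, "High-dimensional limit theorems for SGD: Effective dynamics and critical scaling," in *Proc. NeurIPS*, 2022.

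[14] R. M. Gower and P. Richtárik, "Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.
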